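# Interplay Between Memory and Accuracy in Resilient Vector Consensus: Forgetful Versus Anchored Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient bounded consensus lets agents with states in $\mathbb R^d$ tolerate a constant fraction of Byzantine neighbors. The normal agents stay within distance $R\mu$ of the convex hull of their initial states, where $\mu$ is its diameter, but $R$ has order $\sqrt d$. We ask how much memory is needed to remove this factor on time-varying networks. We call an algorithm *forgetful* if it moves its whole internal state toward a safe point with an arbitrary step size in $(0,1]$, or if it is a continuous time-invariant rule whose whole state converges to consensus, locally uniformly, in a fault-free clique. For a fixed fraction of adversaries, every forgetful algorithm with $D$ real variables per agent has $1+R=\Omega(\sqrt{d/\log D})$. This is tight for $D\ge d^2$, and it shows that constant $R$ requires $2^{\Omega(d)}$ variables. In contrast, agents that keep their initial states and share a clock achieve $R$ arbitrarily close to $2$ with $2d+3$ variables. They converge whenever a standard scalar rule contracts uniformly in time. Their algorithm cycles through exponentially many scalar consensus instances, which is unavoidable for deterministic black-box reductions.

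## I. Introduction

Consider agents that repeatedly exchange $d$-dimensional states with their neighbors. Each normal agent sees $N$ states, of which up to $F$ come from adversaries. Agreement inside the convex hull $\mathcal C$ of the normal initial states requires $N>(d+1)F$, even in a complete network [2].

Abbas, Shabbir, Li and Koutsoukos [1] relax this requirement at the expense of accuracy. Their resilient bounded consensus (RBC) algorithm splits the coordinates into blocks and runs the safe-point algorithm of Park and Hutchinson [3] on each block. For fixed $F/N$, the region in which it confines the agents can extend to a distance of order $\sqrt d\,\mu(\mathcal C)$ from $\mathcal C$, where $\mu(\mathcal C)$ is the diameter. They leave open whether other approaches give a better trade-off.

On complete networks the factor $\sqrt d$ can be avoided. Xiang and Vaidya [4] studied relaxed validity conditions there, and minimum-diameter averaging has dimension-free error [5], [6]. Milentijević and Schmid [7] recently showed that, for $N>3F$ and with consistent broadcast, agents can stay in the smallest ball enclosing $\mathcal C$, dilated by $\sqrt6$. The iterative guarantees rely on the normal states contracting in every round, so that the errors form a convergent series. A sparse or time-varying network need not contract for a long time, and errors can then accumulate.

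We show that on such networks the achievable accuracy depends on what agents remember. Our contributions are:

- **A lower bound.** For fixed $F/N$, two broad classes of *forgetful* algorithms with $D$ real variables have accuracy $R$ with $1+R=\Omega(\sqrt{d/\log D})$ (Theorem 4.1). The encoding of the state is arbitrary, and no translation or rotation invariance is assumed. Hence RBC is within a factor $O(\sqrt{\log d})$ of every forgetful algorithm with polynomially many variables.
- **A matching construction.** For fixed $F/N$ and $D\ge d^2$, the best value of $1+R$ in both classes has order $1+\sqrt{d/\log D}$ (Proposition 4.5).
- **An exponential separation.** An *anchored* algorithm, in which agents keep their initial states and share a clock, has dimension-free accuracy with $2d+3$ variables. It needs only $N\ge2F+1$, and it converges on every graph sequence on which scalar trimming contracts uniformly (Theorem 6.1).

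We know of no earlier bound relating accuracy to the dimension of the internal state. Nowak and Rybicki [8] relate resilience to the Helly number of a prescribed convexity, whereas our convexity is generated by the algorithm itself. Memory is also known to help in Byzantine stochastic optimization [9], where it serves to average out noise.

Section II gives preliminaries, and Section III defines forgetful algorithms. Section IV establishes their memory-accuracy trade-off. Sections V and VI present and analyze the anchored algorithm, and Section VII concludes.

## II. Preliminaries

The network is a sequence of directed graphs $\mathcal G(t)=(\mathcal V,\mathcal E(t))$ on a finite set of agents. The neighborhood $\mathcal N_i(t)$ consists of $i$ and the agents that $i$ hears at time $t$. We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for a closed ball.

*Normal and Adversarial Agents.* Normal agents synchronously follow a common deterministic algorithm and hold states $x_i(t)\in\mathbb R^d$. A fixed set of adversarial agents may send arbitrary values, possibly different ones to different neighbors. Throughout, $F\ge1$, and every neighborhood of a normal agent has at least $2F+1$ members, at most $F$ of them adversarial. In an *$(N,F)$-execution*, all these neighborhoods have exactly $N$ members. The total number of agents is not restricted.

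**Definition** *(Accuracy).* An algorithm has accuracy $R$ if, in every $(N,F)$-execution,
$$\operatorname{dist}(x_i(t),\mathcal C)\le R\,\mu(\mathcal C)\quad\text{for all normal } i \text{ and all } t.$$

This corresponds to the ratio $\delta(\mathcal B,\mathcal C)/\mu(\mathcal C)$ of [1], where $\mathcal B$ is the region confining the agents.

*Resilient Scalar Consensus.* Suppose agents hold real values $v_i$. Let $v_i^-$ and $v_i^+$ be the $(F+1)$-th smallest and the $(F+1)$-th largest value in $\mathcal N_i(t)$. The *scalar rule* is
$$v_i\leftarrow \tfrac12v_i+\tfrac14(v_i^-+v_i^+).\tag{1}$$
Each of $v_i^\pm$ has at least $F+1$ values weakly on either side, so it lies in the range of the normal values. This range therefore never grows. We call its length the *spread*.

**Definition** *(Contracting graph sequence).* A graph sequence, together with its adversarial set, is *contracting* if for some $T$ rule (1) at least halves the spread over any $T$ consecutive steps, for all starting values and all adversarial messages.

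Agents need not know $T$. A graph is *$(2F+1)$-robust* if, of any two disjoint nonempty sets of agents, one has a member with at least $2F+1$ neighbors outside that set. The following is the standard argument of LeBlanc et al. [10].

**Fact 2.1.** *A sequence of $(2F+1)$-robust graphs is contracting.*

*Proof.* Scale the range to $[0,1]$ and put $\xi_\tau=4^{-\tau}/2$. After $\tau$ steps, consider the set of normal agents above $1-\xi_\tau$ and the set of those below $\xi_\tau$. The term $v_i/2$ prevents any agent from entering either set. While both are nonempty, some member of one has $F+1$ normal neighbors outside it, and so leaves it in the next step. After $|\mathcal V|$ steps one set is empty, and the spread is at most $1-\xi_{|\mathcal V|}$. Repeating this halves the spread in bounded time. ∎

**Remark 2.2.** Repeated reachability, the convergence hypothesis in [1], is not sufficient for any algorithm of finite accuracy. Take two cliques of $N$ normal agents whose initial states form two tight, distant clusters. Rewire one incoming edge of each clique so that it comes from the other. The graph is strongly connected. However, each clique must allow for its outside neighbor being adversarial, so it stays near its own cluster.

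## III. Resilient Bounded Consensus and Forgetful Algorithms

### A. The RBC Algorithm

Put
$$h=\lceil N/F\rceil-1\ge2 .$$
RBC tolerates $F$ adversaries with blocks of at most $h-1$ coordinates. Agent $i$ forms a point $s_i(t)$ by taking a centerpoint of its neighborhood's states in each block, and sets
$$x_i(t+1)=\alpha_i(t)s_i(t)+(1-\alpha_i(t))x_i(t).$$
For any step sizes $\alpha_i(t)\in(0,1]$, each block stays in the corresponding projection of $\mathcal C$. The accuracy is therefore at most $\sqrt{\lceil d/(h-1)\rceil}$.

### B. Forgetful Algorithms

One may try to improve RBC by choosing a better safe point or by adding auxiliary variables. The next definition allows both. Agent $i$ holds and transmits an *internal state* $y_i(t)\in\mathbb R^D$, with
$$y_i(0)=\phi(x_i(0)),\qquad x_i(t)=\psi_t(y_i(t)).$$
The encoder $\phi$ and the decoders $\psi_t$ are arbitrary maps with $\psi_0\circ\phi=\mathrm{id}$.

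**Definition** *(Forgetful algorithm).* Such an algorithm is *forgetful* if it is of one of the following types.

*Type S (safe point).* The update is
$$y_i(t+1)=\alpha_i(t)\,s_t\big(\{y_j(t)\}_{j\in\mathcal N_i(t)}\big)+(1-\alpha_i(t))\,y_i(t).$$
Here $s_t$ is any function of a multiset of $N$ points that returns $y$ whenever at least $N-1$ of them equal $y$. The accuracy must hold for all step sizes $\alpha_i(t)\in(0,1]$.

*Type C (continuous).* The update is
$$y_i(t+1)=f\big(y_i(t);\{y_j(t)\}_{j\in\mathcal N_i(t)\setminus\{i\}}\big).$$
Here $f$ is continuous, $f(y;y,\dots,y)=y$, and $\psi_t=\psi$ is continuous. In a clique of $N$ normal agents started from any $y_1,\dots,y_N\in\mathbb R^D$, the internal states converge to a common limit $\Phi(y_1,\dots,y_N)$, uniformly on compact sets of starting states.

Type S includes RBC, geometric medians and minimum-diameter averaging. It permits discontinuous and time-dependent rules. Type C permits fixed step sizes, and lets an agent treat its own state differently from the others. In both types, every variable is subject to consensus.

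## IV. Memory-Accuracy Trade-off for Forgetful Algorithms

**Theorem 4.1.** *Let $N\ge 2F+1$ and $h=\lceil N/F\rceil-1$. Every forgetful algorithm with $D$ variables and accuracy $R$ satisfies*
$$1+2R\ \ge\ \frac1{20}\sqrt{\frac{d}{h^3\ln(D+1)}}.$$

We first show that the sets of reachable internal states have Helly number at most $h$. We then show that such a family cannot separate Euclidean balls well unless $D$ is large.

### A. Geometry of the Reachable Sets

Let $\mathcal R(x,r)$ be the set of internal states held by some normal agent, at some time, in some $(N,F)$-execution whose normal initial states lie in $B(x,r)$. Let $K(x,r)$ be $\mathcal R(x,r)$ for type S, and its closure for type C.

**Lemma 4.2.** *These sets are nonempty and have the following properties.*

1. *$K(x,r)\subseteq K(x',r')$ whenever $r'\ge r+\|x-x'\|$.*
2. *If $K(x,r)$ meets $K(x',r')$, then $\|x-x'\|\le(1+2R)(r+r')$.*
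3. *A finite family of them has a common point if every subfamily of at most $h$ members has one.*
4. *For type S they are convex. For type C they are closed, and every nonempty finite intersection of them is contractible.*

Parts 3 and 4 adapt classical arguments about near-unanimity operations [11], [12].

*Proof.* We have $\phi(x)\in K(x,r)$, and part 1 follows from inclusion of balls. For the other parts we use two constructions.

*Waiting.* A state reachable at time $t_0$ is reachable at all later times. To see this, run $N$ disjoint copies of the execution until $t_0$, and afterwards let the $N$ copies of each normal agent hear only each other. Their states no longer change.

*Combining.* Suppose that $y_1\in\mathcal R(x,r)$ and that all but at most $F$ of $y_2,\dots,y_N$ lie in $\mathcal R(x,r)$. Take a disjoint union of executions producing the reachable entries, and let adversaries supply the others. By waiting, for every large $t$ we obtain an execution in which a normal agent in state $y_1$ hears exactly $y_2,\dots,y_N$ at time $t$. All its normal initial states lie in $B(x,r)$.

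For part 2, let $y\in\mathcal R(x,r)$. Waiting and the accuracy guarantee give $\|\psi_t(y)-x\|\le(1+2R)r$ for all large $t$. For type C this extends to the closure by continuity. Apply it to a common point of the two sets and use the triangle inequality.

For part 3, we first prove the following claim.

$(*)$ *If each of finitely many sets $K(x,r)$ contains all but at most $F$ entries of a list $y_1,\dots,y_N$, then these sets have a common point.*

For type S, combining with step size $1$ shows that $s_t(\{y_1,\dots,y_N\})$ lies in all of them once $t$ is large. For type C, fix one such set $K$. By combining and continuity, an agent with state in $K$ remains in $K$ if at most $F$ of the states it hears lie outside $K$. So in the clique started from $y_1,\dots,y_N$, the agents that start in $K$ stay there. As $K$ is closed,
$$\Phi(y_1,\dots,y_N)\in K.\tag{2}$$
This proves $(*)$.

Now take $k>h$ sets, any $k-1$ of which meet. For $j=1,\dots,h+1$, choose a point $p_j$ lying in all the sets except possibly the $j$-th. Since $N\le(h+1)F$, we can form a list of length $N$ from these points, using each $p_j$ at most $F$ times. By $(*)$, all $k$ sets meet. Part 3 follows by induction on $k$.

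For part 4 and type S, a normal agent at $y$ that hears $N-1$ normal agents at $y'$ can move to $\alpha y'+(1-\alpha)y$ for any $\alpha\in(0,1]$. This gives convexity.

For type C, $\Phi$ is continuous as a locally uniform limit of continuous maps, and $\Phi(y,\dots,y)=y$. Let $A$ be a finite intersection containing a point $y_0$. For $y\in A$, move the arguments of $\Phi(y,\dots,y)$ to $y_0$ along a straight segment, one argument at a time. At most one argument is outside $A$ at any moment, so by (2) the value stays in $A$. This homotopy contracts $A$ to $y_0$. ∎

The dimension $D$ enters only through the fractional Helly theorem.

**Fact 4.3** ([13], [14]). *Let $K_1,\dots,K_k\subseteq\mathbb R^D$, with repetitions allowed, be convex sets, or closed sets all of whose nonempty intersections are contractible. If at least a fraction $\lambda$ of the $(D+1)$-element subfamilies have a common point, then some point lies in at least $\lfloor(1-(1-\lambda)^{1/(D+1)})k\rfloor$ of the sets.*

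The convex case is due to Kalai [13]. In [14] the bound is established for every family whose nerve is $D$-Leray, meaning that all induced subcomplexes have zero rational homology in degrees $D$ and above. This covers the second case. Indeed, by Leray's theorem for finite closed covers [15, Ch. II, §5.2], the nerve of a subfamily has the Čech cohomology of its union. For a closed subset of $\mathbb R^D$, this cohomology vanishes in degrees $D$ and above.

Put $n=D+1$. We use Fact 4.3 in the following form.

**(FH)** *Let $K$ be a random set of the form $K(x,r)$ that takes finitely many values. If $n$ independent copies of $K$ meet with probability greater than $1/2$, then some point belongs to $K$ with probability at least $1/(2n)$.*

To derive it, list each value with multiplicity asymptotically proportional to its probability, let $k\to\infty$, and use $1-2^{-1/n}\ge1/(2n)$.

### B. Proof of the Lower Bound

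Let $\Sigma$ be the union of all the sets $K(x,r)$. For $y\in\Sigma$, define
$$\rho_y(x)=\inf\{r:y\in K(x,r)\}.$$
For a tuple of points in $\mathbb R^d$, define
$$\rho(x_1,\dots,x_k)=\inf_{y\in\Sigma}\ \max_{i\le k}\rho_y(x_i).$$
By Lemma 4.2(1), all these functions are finite and $1$-Lipschitz. By Lemma 4.2(3), for $k\ge h$,
$$\rho(x_1,\dots,x_k)=\max_{|S|=h}\rho\big((x_i)_{i\in S}\big).\tag{3}$$

We use two standard consequences of Gaussian concentration [16]. An $s$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $\xi$ in a given direction with probability at most $e^{-\xi^2/(2s^2)}$. The expected maximum of $k$ such variables, however dependent, exceeds their largest mean by at most $s\sqrt{2\ln k}$.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and put
$$M(s)=\sup_{c\in\mathbb R^d}\ \inf_{y\in\Sigma}\ \mathbb E\,\rho_y(c+sg).$$
A small value of $M(s)$ means that one internal state can be reached from small balls around most points of a Gaussian cloud of scale $s$. Taking $y=\phi(c)$ gives $0\le M(s)\le s\sqrt d$. The next lemma improves this by comparing consecutive scales, in the spirit of Enflo [17].

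**Lemma 4.4.** *Let $s>0$ and $s'=s\sqrt{1-1/h}$. Then*
$$M(s)\le M(s')+7.5\,s\sqrt{h\ln n}.$$

*Proof.* Fix $c$, and let $X_1,X_2,\dots$ be independent copies of $X=c+sg$.

*Step 1: $h$ points.* The mean $\bar X$ of $X_1,\dots,X_h$ is independent of the vector of residuals $X_i-\bar X$, and each residual is distributed as $s'g$. Condition on $\bar X=c'$. For every $y\in\Sigma$, the conditional expectation of $\max_{i\le h}\rho_y(X_i)$ is at most $\mathbb E\rho_y(c'+s'g)+s'\sqrt{2\ln h}$. Taking the infimum over $y$ and then averaging over $c'$ gives
$$\mathbb E\rho(X_1,\dots,X_h)\le M(s')+s\sqrt{2\ln h}.\tag{4}$$

*Step 2: $n$ points.* Let $m=\mathbb E\rho(X_1,\dots,X_n)$. If $n\ge h$, then (3) expresses $\rho(X_1,\dots,X_n)$ as a maximum of at most $n^h$ identically distributed variables, each an $s$-Lipschitz function of a standard Gaussian vector. Hence
$$m\le\mathbb E\rho(X_1,\dots,X_h)+s\sqrt{2h\ln n}.\tag{5}$$
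If $n<h$, the same inequality holds by monotonicity.

*Step 3: the whole cloud.* Choose a measurable map $\pi$ with finite range such that
$$\Pr\big(\|X-\pi(X)\|>s/2\big)\le\frac1{4n}.$$
With probability at least $1-e^{-2}-1/4>1/2$, we have both $\rho(X_1,\dots,X_n)<m+2s$ and $\|X_i-\pi(X_i)\|\le s/2$ for all $i\le n$. On this event the sets $K(\pi(X_i),m+5s/2)$ have a common point.

By (FH), some $y$ belongs to $K(\pi(X),m+5s/2)$ with probability at least $1/(2n)$. Consequently,
$$\Pr\big(\rho_y(X)\le m+3s\big)\ge\frac1{4n}.$$
The lower tail bound for $\rho_y(X)$ now gives
$$\mathbb E\rho_y(X)\le m+3s+s\sqrt{2\ln(4n)}.\tag{6}$$

Combining (4)–(6) and taking the supremum over $c$, we obtain
$$M(s)-M(s')\le s\Big(3+\sqrt{2\ln(4n)}+\sqrt{2h\ln n}+\sqrt{2\ln h}\Big).$$
Since $h,n\ge2$, the four terms in parentheses are at most $2.6$, $\sqrt3$, $\sqrt2$ and $\sqrt2$ times $\sqrt{h\ln n}$, respectively. These constants sum to less than $7.5$. ∎

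*Proof of Theorem 4.1.* Iterate Lemma 4.4 starting from $s=1$. Since $M(s)\to0$ as $s\to0$,
$$M(1)\le\frac{7.5\sqrt{h\ln n}}{1-\sqrt{1-1/h}}\le15\sqrt{h^3\ln n}.$$
On the other hand, Lemma 4.2(2) gives
$$2\|g\|\le(1+2R)\big(\rho_y(g)+\rho_y(-g)\big)\quad\text{for every }y\in\Sigma.$$
Take expectations and then the infimum over $y$. This yields
$$(1+2R)\,M(1)\ge\mathbb E\|g\|\ge\frac{\mathbb E\|g\|_1}{\sqrt d}=\sqrt{\frac{2d}{\pi}}.$$
The theorem follows because $\sqrt{2/\pi}/15>1/20$. ∎

The theorem remains true if accuracy is required only on contracting sequences. Any finite execution can be continued by making $N$ normal agents a clique and letting every other normal agent hear $N-1$ of them. Under (1), the clique's spread halves at each step and the other agents follow geometrically, so the resulting sequence is contracting.

The clique can be formed from $N$ copies of an agent that is far from $\mathcal C$. If the decoder does not depend on time, those copies never move again. Any consensus point is then equally far from $\mathcal C$.

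### C. A Matching Construction

The next construction runs (1) on many linear measurements of the state. It uses the blockwise approximation of a ball by a polytope due to Kochol [19]; see [18] for the limits of such approximations.

**Proposition 4.5.** *For $1\le k\le d$, there is a type S algorithm with at most $5^kd$ variables and accuracy $9\sqrt{\lceil d/k\rceil}$. With all step sizes equal to $1/2$, it is also of type C and converges on every contracting sequence.*

*Proof.* Split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. In each block choose a $1/2$-net $U$ of the unit sphere with $|U|\le5^k$. Then $\|v\|\le2\max_{u\in U}|\langle u,v\rangle|$ for every $v$ in that block.

Encode $x$ by all the numbers $y_u=\langle u,x\rangle$. Let the safe point be the coordinatewise midpoint $(v^-+v^+)/2$, so that step size $1/2$ gives rule (1). Decode each block as the minimizer $z$ of
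$$\sum_{u\in U}(\langle u,z\rangle-y_u)^{2k}.$$
This objective is strictly convex and coercive, so $z$ is unique and depends continuously on $y$.

Let $a$ be the corresponding block of a fixed normal initial state. Each $y_u$ stays in its initial normal range, so $|y_u-\langle u,a\rangle|\le\mu(\mathcal C)$. The residual vector of $a$ therefore has $\ell_{2k}$ norm at most $\sqrt5\,\mu(\mathcal C)$, and so does that of $z$. It follows that $|\langle u,z-a\rangle|\le2\sqrt5\,\mu(\mathcal C)$ for all $u\in U$, and hence $\|z-a\|\le9\mu(\mathcal C)$. Summing squares over the blocks gives the accuracy.

With step size $1/2$, every spread halves at each step in a fault-free clique, so the algorithm is of type C. On a contracting sequence the internal states converge to a common limit, and hence so do the decoded states. ∎

For $d\ge5$ and $D\ge d^2$, take $k=\min\{d,\lfloor\log_5(D/d)\rfloor\}$. Together with Theorem 4.1, this shows that the best accuracy of either type satisfies
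$$1+R=\Theta\big(1+\sqrt{d/\log D}\big),$$
with constants depending only on $N/F$.

## V. Anchored Bounded Consensus

Proposition 4.5 stores all its measurements at once. An agent that keeps its initial state $a_i=x_i(0)$, which we call its *anchor*, can instead produce them one at a time.

Consider the example from [1] with anchors $a_i=\mathbf 1-e_i$ for $i=1,\dots,d$. Their diameter is $\sqrt2$. The origin is a corner of their bounding box and lies at distance $(d-1)/\sqrt d$ from $\mathcal C$. No coordinate reveals this error. For $u=\mathbf 1/\sqrt d$, however, scalar consensus on the numbers $\langle u,a_i\rangle$ must return $(d-1)/\sqrt d$. Projecting the origin onto the corresponding hyperplane gives the centroid of the anchors.

In general, adversaries can make different measurements inconsistent, so we project onto slabs, as in the relaxation method for linear inequalities [20]. The slabs must be wide enough to share a point, yet no wider than about $\mu(\mathcal C)$, which is unknown. To choose the width, each agent records the largest discrepancy $\nu_i$ between a measurement and its own anchor. The agents then run scalar consensus on these discrepancies. The agreed width is at most $\mu(\mathcal C)$, and asymptotically it is at least the discrepancy of some normal agent. That agent's anchor serves as the common point.

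Fix $0<\epsilon\le1$. Let $U$ be a finite set of unit vectors such that every unit vector is within $\epsilon/2$ of a member of $U$. Let $u_1,u_2,\dots$ run through $U$ cyclically.

For example, $U$ can consist of the normalized nonzero integer vectors of length at most $3\sqrt d/\epsilon$. To approximate a unit vector $v$, round $(2\sqrt d/\epsilon)v$ to the nearest integer vector. This set has size $(O(1/\epsilon))^d$, and $u_k$ can be computed from the time index.

**Algorithm 1.** Anchored bounded consensus for a normal agent $i$

*Initialize* $a_i=z_i=x_i(0)$ and $\theta_i=\nu_i=0$.

*For each phase* $k=1,2,\dots$:

1. Set $v_i\leftarrow\langle u_k,a_i\rangle$ and $\theta_i\leftarrow\max\{\theta_i,\nu_i\}$.
2. For $k$ time steps, apply (1) to each of the $d+2$ entries of $(z_i,v_i,\theta_i)$.
3. Set $\nu_i\leftarrow\max\{\nu_i,\ |v_i-\langle u_k,a_i\rangle|\}$.
4. Project $z_i$ onto the slab $\{z:|\langle u_k,z\rangle-v_i|\le(1+\epsilon)\theta_i\}$.

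*At all times*, $x_i(t)$ is the projection of $z_i$ onto $B(a_i,r_i)$, where
$$r_i=(1+\epsilon)\big(\nu_i+(1+\epsilon)\theta_i\big).$$

Besides the time index, an agent stores $2d+3$ real numbers and transmits $d+2$ of them. All updates of these variables are continuous and piecewise linear.

## VI. Analysis of the Anchored Algorithm

### A. Accuracy and Convergence

**Theorem 6.1.** *Suppose that every neighborhood of a normal agent has at least $2F+1$ members, at most $F$ of them adversarial, and that the normal agents run Algorithm 1 with a common clock. Let $\mu=\mu(\mathcal C)$.*

1. *On every graph sequence, $\|x_i(t)-x_i(0)\|\le(2+4\epsilon)\mu$ for all normal $i$ and all $t$.*
2. *On every contracting sequence, all normal states converge to a common point $z^*$, and $\operatorname{dist}(z^*,\mathcal C)\le(1+4\epsilon)\mu$.*

*Proof.* All agent indices below refer to normal agents.

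*Accuracy.* In phase $k$, each $v_i$ stays in the range of the numbers $\langle u_k,a_j\rangle$. Hence $0\le\nu_i\le\mu$, and by induction $0\le\theta_i\le\mu$. Thus $r_i\le(1+\epsilon)(2+\epsilon)\mu\le(2+4\epsilon)\mu$, which proves part 1.

*The widths.* Now let the sequence be contracting with parameter $T$, and put $\gamma_k=2^{-\lfloor k/T\rfloor}$. A superscript $k$ denotes a value at the end of phase $k$. The spreads of $(v_i^k)_i$ and $(\theta_i^k)_i$ are at most $\gamma_k\mu$.

The quantity $\min_i\theta_i$ never decreases, so it has a limit $\theta^*$, and $\theta_i^k\to\theta^*$ for every $i$. Each $\nu_i$ increases to a limit $\nu_i^*$. Steps 1 and 2 give $\min_i\theta_i^k\ge\min_i\nu_i^{k-1}$. There is therefore a normal agent $j$ with
$$\nu_j^*\le\theta^*.\tag{7}$$

*Disagreement is summable.* Let $\Delta_k$ be the diameter of the points $z_i^k$, with $\Delta_0=\mu$. After step 2 of phase $k$, the diameter of the $z_i$ is at most $\sqrt d\,\gamma_k\Delta_{k-1}$. The projection in step 4 is $1$-Lipschitz in each of the projected point, the center of the slab and its half-width. Hence
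$$\Delta_k\le\gamma_k\big(\sqrt d\,\Delta_{k-1}+3\mu\big).$$
Since $\gamma_k\to0$, the sequence $\Delta_k$ is bounded. Since $\sum_k\gamma_k<\infty$, it is then summable.

During step 2, each $z_i$ stays in the bounding box of the points $z_l^{k-1}$. It therefore stays within $e_k=\sqrt d\,\Delta_{k-1}$ of $z_i^{k-1}$, and $\sum_ke_k<\infty$.

*The point $z_j$ converges.* Put $\eta=\epsilon\theta^*/2$. For all large $k$,
$$(1+\epsilon)\theta_j^k-\nu_j^k\ge\eta .$$
If $\theta^*>0$, this holds because by (7) the left side has limit at least $2\eta$. If $\theta^*=0$, it holds because (7) forces $\nu_j^k=0$. By step 3, the slab of agent $j$ thus contains $B(a_j,\eta)$ in all late phases.

Let $\ell_k$ be the distance that $z_j$ moves in step 4, and let $b_k=\|z_j^k-a_j\|$. If $\ell_k>0$, the point before projection is $z_j^k+\ell_kw$, where $w$ is an outward unit normal of the slab at $z_j^k$. In late phases $\langle z_j^k-a_j,w\rangle\ge\eta$. So for all large $k$,
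$$b_k^2+2\eta\ell_k+\ell_k^2\le(b_{k-1}+e_k)^2.$$
In particular $b_k\le b_{k-1}+e_k$, so $(b_k)$ is bounded. Summing the inequality then gives
$$\sum_k(2\eta\ell_k+\ell_k^2)<\infty .$$

If $\eta>0$, the increments $\|z_j^k-z_j^{k-1}\|\le e_k+\ell_k$ are summable, so $z_j^k$ converges.

If $\eta=0$, these increments still tend to zero. Moreover, $\nu_j^k=0$ gives
$$|\langle u_k,z_j^k-a_j\rangle|\le(1+\epsilon)\theta_j^k\to0 .$$
Every $u\in U$ occurs in any $|U|$ consecutive phases. Hence $\langle u,z_j^k-a_j\rangle\to0$ for all $u\in U$, and $z_j^k\to a_j$.

In either case, call the limit $z^*$. Since $\Delta_k$ and $e_k$ tend to zero, every $z_i$ converges to $z^*$, including at times within phases.

*The states converge.* For every $i$, steps 3 and 4 give
$$|\langle u_k,z_i^k-a_i\rangle|\le\nu_i^k+(1+\epsilon)\theta_i^k .$$
Pass to the limit along the phases with $u_k=u$, for each $u\in U$. Every unit vector has inner product at least $1-\epsilon/2\ge1/(1+\epsilon)$ with some member of $U$. Therefore
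$$\|z^*-a_i\|\le(1+\epsilon)\big(\nu_i^*+(1+\epsilon)\theta^*\big)\le\liminf_{t\to\infty}r_i(t).$$
The distance from $z_i$ to $B(a_i,r_i)$ thus tends to zero, and $x_i(t)\to z^*$.

*Location of the limit.* Suppose $\delta=\operatorname{dist}(z^*,\mathcal C)>0$, and let $c\in\mathcal C$ be the nearest point. Choose $u\in U$ within $\epsilon/2$ of $(z^*-c)/\delta$. Then $\langle u,a-c\rangle\le\epsilon\mu/2$ for all $a\in\mathcal C$. In the phases with $u_k=u$, we thus have $v_i^k\le\langle u,c\rangle+\epsilon\mu/2$. Step 4 gives, in the limit,
$$\frac{\delta}{1+\epsilon}\le\langle u,z^*-c\rangle\le\frac{\epsilon\mu}2+(1+\epsilon)\mu .$$
Hence $\delta\le(1+\epsilon)(1+3\epsilon/2)\mu\le(1+4\epsilon)\mu$. ∎

Taking $\epsilon=1/4$ here and $R=3$ in Theorem 4.1 gives the separation.

**Corollary 6.2.** *Let $N\ge2F+1$ and $h=\lceil N/F\rceil-1$. With a common clock, anchored agents achieve accuracy $3$ and converge on every contracting sequence using $2d+3$ real variables. Every forgetful algorithm with accuracy $3$ needs at least $\exp\big(d/(19600\,h^3)\big)-1$ variables.*

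The clock alone does not account for this gap, because type S algorithms may also depend on time.

### B. The Number of Scalar Instances

Algorithm 1 is slow, since one pass through $U$ takes exponentially many phases. This cost is inherent in using the network only through scalar consensus.

Define a *black-box reduction with $Q$ calls* to be a deterministic procedure of the following form. Call $k$ specifies a Borel function $f_k:\mathbb R^d\to\mathbb R$, which may depend on earlier answers. The answer is an arbitrary number between the smallest and largest value of $f_k$ on the normal anchors. After $Q$ calls, the procedure outputs a point determined by the answers. If every scalar consensus were exact, Algorithm 1 would compute $z_i$ in this way.

**Proposition 6.3.** *Suppose a black-box reduction with $Q\ge1$ calls outputs a point within $R\mu(\mathcal C)$ of $\mathcal C$, for every finite set of anchors and all admissible answers. Then*
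$$1+2R\ge\frac14\sqrt{\frac d{\ln(2Q)}} .$$

*Proof.* Answer call $k$ with a median $m_k$ of $f_k(g)$, and let $p$ be the resulting output. The $2Q$ sets $\{f_k\le m_k\}$ and $\{f_k\ge m_k\}$ each have Gaussian measure at least $1/2$. By concentration, the distance from $g$ to any one of them has mean at most $\sqrt{2\ln2}$. Let $r(x)$ be the largest distance from $x$ to these sets. Then $\mathbb E\,r(g)\le2\sqrt{2\ln(2Q)}$.

For any $x$ and any $r>r(x)$, choose one anchor from each of the $2Q$ sets inside $B(x,r)$. All the answers are admissible for these anchors, so $\|p-x\|\le(1+2R)r$. Letting $r$ decrease to $r(x)$ and using the symmetry of $g$, we obtain
$$\sqrt{2d/\pi}\le\mathbb E\|g\|\le\mathbb E\|p-g\|\le(1+2R)\cdot2\sqrt{2\ln(2Q)} .$$
The claim follows because $2\sqrt\pi<4$. ∎

## VII. Conclusion

For a fixed fraction of adversarial neighbors, the factor $\sqrt d$ in resilient bounded consensus is not specific to its partition into coordinate blocks. Up to a factor $O(\sqrt{\log d})$, it is incurred by every forgetful algorithm with polynomially many variables. Agents that keep their initial states and share a clock remove it with linearly many variables, and they converge on all contracting graph sequences.

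Three questions remain open. The lower bound scales as $(F/N)^{3/2}$, while the guarantee of RBC scales as $(F/N)^{1/2}$. A gap of $\sqrt{\log d}$ remains when $D=d$. Finally, we do not know whether an anchored algorithm that uses more than scalar consensus can combine constant accuracy and small memory with the speed of RBC.
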